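\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}
\title{A Cubic Lower Bound on the Stabilization Time for Finite-State Quantized Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shang, Cuff, Hui and Kulkarni showed that quantized gossip with a fixed range of values stabilizes in $O(N^3\log N)$ expected clock ticks on every connected graph with $N$ nodes. We prove that, with four or more input levels, no finite-state protocol improves this worst-case bound by more than the logarithm. The result covers all protocols for anonymous nodes, with no leader and no neighbor labels, that are correct with probability one on every connected graph. Time is counted until a wrong output can no longer occur. Any such protocol with $s\le\frac15\log_2\log_2N$ states needs $\Omega(3^{-s}N^3)$ expected ticks on two cliques joined by an edge, and the same holds for binary voting. We do not assume that the protocol conserves a sum: a substitute for this law is extracted from its correctness by linear programming duality. The method also gives a dichotomy, in the same model, for all finite-state computable functions of the input frequencies. A function that depends only on which values are present takes $O(N^2)$ ticks. Every other one takes $O(N^3\log N)$ ticks, and needs $\Omega(N^3)$ for infinitely many $N$.
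\end{abstract}

\section{Introduction}
\label{sec:intro}
Quantized consensus is the problem of finding the average of the integers held by the nodes of a network, to within one unit, when a node can store and send only a few bits \cite{Kashyap}. It is the finite-memory counterpart of gossip averaging \cite{Boyd}. It also underlies voting \cite{Benezit,Draief} and the computation of other functions by anonymous networks \cite{HOT}.

The running time of the algorithm of Kashyap, Ba\c{s}ar and Srikant \cite{Kashyap} has been studied in detail. For a fixed range of values, the $O(N^5)$ bound of \cite{Zhu} was reduced to $O(N^3\log N)$ clock ticks by Shang, Cuff, Hui and Kulkarni \cite{Shang}. Other activation rates and time-varying graphs are treated in \cite{EB,BEO}. These analyses concern one update rule, under which values move as random walks. A rumor, by contrast, reaches every node of any connected graph in $O(N^2)$ expected ticks \cite{Acan}. Is the extra factor $N$ a defect of this algorithm, or is it the price of finite memory?

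Existing lower bounds do not decide this. Finite-state gossip algorithms are also known as population protocols \cite{AADFP}, and two kinds of lower bound are available for them. The first shows that two rare states must meet, or that a similar bottleneck occurs. It applies to complete graphs \cite{DS,AAEGR,BDS} and dense random graphs \cite{ARV}, and it gives bounds of order at most $N^2$. The second shows that information must cross the graph \cite{RSSV}. It holds for any amount of memory, and with gossip clocks it also stops at order $N^2$. Moreover, slow random walks do not make a graph hard. Rybicki, Solnerzik and Vacus \cite{RSV} solve binary voting on bounded-degree trees, paths included, with finitely many states in $O(N^2\log N)$ steps.

In this paper we show that cubic time is nevertheless unavoidable for finite-state protocols that never stabilize to a wrong answer. The hard graph consists of two cliques joined by one edge, which is activated about once in $N^2$ ticks. An algorithm that conserves the sum of its bounded values must use this edge $\Omega(N)$ times. For a general protocol this is far from clear. A clique has enough memory to hold its sum in binary, and $O(\log N)$ bits sent over the edge would determine the average. We prove that such compression is impossible. Either the states admit weights that no interaction increases, and a linear amount of weight has to cross the edge, or one clique can absorb arbitrarily many new nodes without affecting the answer. The second alternative contradicts correctness.

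In the model of Section \ref{sec:problem} (anonymous leaderless nodes, correctness with probability one, time until stabilization), we obtain two results.
\begin{itemize}
\item Every finite-state protocol for quantized consensus with at least four input levels, or for binary voting, needs $\Omega(N^3)$ expected ticks in the worst case. The bound of \cite{Shang} is therefore optimal among all such protocols, up to its logarithm. With as many as $\frac15\log_2\log_2N$ states the time is still $\Omega(N^3/\log^{1/3}N)$. We know of no earlier lower bound for these tasks that exceeds both $N^2$ and the broadcast time by a polynomial factor.
\item Every nonconstant function of the input frequencies that a finite-state protocol can compute has worst-case time exponent exactly $2$ or exactly $3$. The exponent is $2$ precisely when the function depends only on the set of values present.
\end{itemize}

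The proof uses two known tools: the fact that a dense population quickly produces all its states \cite{Doty,AAEGR}, and Rackoff's bound for vector addition systems \cite{Rackoff,KMSSW}. Czerner, Esparza and Leroux \cite{CEL} combined Rackoff's bound with saturated configurations and small solutions of linear systems to add nodes to an execution, in order to bound numbers of states. Our step of adding nodes follows theirs in spirit. The new idea is to take the dual certificate when nodes cannot be added, and to read it as a quantity that must be carried across a cut.

Section \ref{sec:problem} defines the model. Section \ref{sec:main} states and proves the theorems, and Section \ref{sec:concl} lists what remains open.

\section{Problem Statement}
\label{sec:problem}
The network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ nodes, and $\mathcal N_i$ denotes the neighborhood of node $i$. We use the clock model of \cite{Boyd,Shang}. At each tick a uniformly random node $i$ contacts a uniformly random $j\in\mathcal N_i$, and the edge $(i,j)$ is \emph{activated}. Time is the total number of ticks. Logarithms are to base $2$.

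\subsection{Finite-State Protocols}
\begin{mydef}[Protocol]
A protocol $\mathcal P$ consists of a finite input set $\Sigma$, a set $S$ of $s$ states, a map from inputs to initial states, a map from states to outputs, and a transition function
$$S\times S\times\{0,1\}^s\to S\times S.$$
When $i$ contacts $j$, the function is applied to their states and $s$ fresh random bits, and gives their new states.
\end{mydef}

A node thus sees the whole state of its partner and knows who made the contact. There are no identifiers and no initial leader, and a node knows neither its degree nor which neighbor it is talking to. A \emph{configuration} assigns a state to each node. A configuration is \emph{reachable} from another if it can be obtained from it, with positive probability, in zero or more ticks.

\begin{mydef}[Stabilization]
Let $O$ be a set of outputs. A configuration is $O$-safe if, in every configuration reachable from it, all outputs lie in $O$. A task assigns to each input of the network a set $O$ of acceptable outputs. The stabilization time $T$ is the first tick at which the configuration is $O$-safe. A protocol solves the task if $T<\infty$ almost surely, on every connected graph and for every input.
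\end{mydef}

Write $\mathcal T_{\mathcal P}(N)$ for the maximum of $\mathbf E[T]$ over connected graphs with $N$ nodes and over inputs. In the cubic lower bounds, correctness is used only through the following consequence.
\begin{quote}
$(\ast)$ If the acceptable set of an input is disjoint from $O$, then no $O$-safe configuration is reachable from that input.
\end{quote}

\subsection{Quantized Consensus and Related Tasks}
We consider three tasks.
\begin{enumerate}
\item \emph{Quantized consensus with range $K$.} The inputs $Q_i$ lie in $\{0,\dots,K\}$. The acceptable set is $\{q,q+1\}$, where $q=\lfloor\frac1N\sum_iQ_i\rfloor$.
\item \emph{Binary voting.} There are two input values. The more frequent one is acceptable, and in a tie both are.
\item \emph{Computing a frequency function.} Let $x\in\mathbb N^\Sigma$ count the nodes with each input. A function $f$ is a frequency function if $f(kx)=f(x)$ for all integers $k\ge1$ and all $x\ne0$. The acceptable set is $\{f(x)\}$.
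\end{enumerate}

In the algorithm analyzed in \cite{Shang}, the state and the output of a node are its current value. Two values that differ by at least $2$ each move one unit toward the other, and otherwise they are swapped. Once all values lie in $\{q,q+1\}$ they stay there. So $T$ is exactly the convergence time of \cite{Shang}, and $\mathcal T_{\mathcal P}(N)=O(N^3\log N)$ for fixed $K$.

\emph{Remark:} For a general protocol, the outputs may become correct before the configuration is safe, and on complete graphs this can happen much earlier \cite{KU}. Our lower bounds concern stabilization, as do those of \cite{DS,AAEGR,BDS}.

\section{Stabilization Time Analysis}
\label{sec:main}
We prove two theorems.

\begin{thm}\label{thm:main}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\mathcal P$ be a protocol with $s\le\frac15\log\log N$ states that solves quantized consensus with range $K\ge3$, or binary voting. Then
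\begin{equation}\label{eq:main}
\mathcal T_{\mathcal P}(N)\ge c\,3^{-s}N^3 .
\end{equation}
The bound holds already on a graph of diameter three.
\end{thm}

The protocol may be chosen as a function of $N$. Throughout the stated range, $3^s\le(\log N)^{1/3}$.

\begin{thm}\label{thm:gap}
Let $f$ be a nonconstant frequency function that is computed by some protocol.
\begin{enumerate}
\item Suppose that $f(x)$ depends only on the support of $x$. Then some protocol for $f$ has $\mathcal T_{\mathcal P}(N)=O(N^2)$, and every protocol for $f$ has $\mathcal T_{\mathcal P}(N)=\Omega(N^2)$.
\item Otherwise, some protocol for $f$ has $\mathcal T_{\mathcal P}(N)=O(N^3\log N)$, and every protocol for $f$ has $\mathcal T_{\mathcal P}(N)=\Omega(N^3)$ along the multiples of an integer that depends on $f$ and $\mathcal P$.
\end{enumerate}
\end{thm}

Section \ref{sub:def} fixes notation, and Section \ref{sub:lem} proves three lemmas. They are combined in Section \ref{sub:lb}, which proves Theorem \ref{thm:main}. Theorem \ref{thm:gap} is proved in Section \ref{sub:gap}.

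\subsection{Definition and Notation}\label{sub:def}
\begin{mydef}[Dumbbell]
The graph $\mathcal D(m,n)$ consists of a left clique with $m+1$ nodes, a right clique with $n+1$ nodes, and one edge between them, called the bridge. The ends of the bridge are the ports, and all other nodes are interior. We write $N=m+n+2$, and $U$ for the set of $n$ interior nodes on the right.
\end{mydef}

\begin{mydef}[Admissible Input]
Fix $\theta\in(0,1/2)$ and a nonempty multiset $z$ of $b$ input values. An input on $\mathcal D(m,n)$ is admissible if $m,n\ge\theta N$, the inputs in $U$ form $n/b$ copies of $z$, and every input outside $U$ is a value that occurs in $z$.
\end{mydef}

Until the end of Lemma \ref{lem:inflate}, $z$ and $\theta$ are fixed and $s\le\frac15\log\log N$. The terms $o(\cdot)$ and the phrase ``large $N$'' depend only on $z$ and $\theta$, and not on the protocol.

A \emph{rule} $\rho:(\sigma,\tau)\to(\sigma',\tau')$ is a transition that occurs for some value of the random bits. Given the two states, it has probability at least $2^{-s}$. Its effect on the state counts is
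$$\Delta_\rho=e_{\sigma'}+e_{\tau'}-e_\sigma-e_\tau\in\mathbb Z^S,\qquad\|\Delta_\rho\|_2<3,$$
where the $e_\sigma$ are the unit vectors.

Consider the smallest set of states that contains the initial states of the values in $z$ and is closed under the rules. No other state can occur from the inputs that we use. We therefore let $S$ denote this set, so that $|S|\le s$, and keep only the rules within it. Let $\zeta\in\mathbb N^S$ count the initial states of one copy of $z$. Finally put
\begin{equation}\label{eq:BM}
B=(b+1)3^s,\qquad M=2\cdot2^{2^{4s+2}} .
\end{equation}
Since $2^{4s}\le(\log N)^{4/5}$, both $B$ and $M$ are $N^{o(1)}$.

\subsection{Saturation, Safety and Potentials}\label{sub:lem}
The first lemma says that the right clique soon contains many nodes in every state. It adapts the density lemma of \cite{Doty,AAEGR}.

\begin{lem}\label{lem:sat}
Let $N$ be large and the input admissible. With probability at least $7/8$, there is a tick $t_0\le sN$ at which every state of $S$ is held by at least $2sB$ nodes of $U$.
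\end{lem}
\begin{proof}
List the states of $S$, initial states first, so that each later state is produced by a rule applied to earlier ones. At time $0$ each initial state is held by at least $n/b$ nodes of $U$.

Suppose that at some tick every state preceding $\sigma$ is held by at least $\gamma n\ge4$ nodes of $U$. Consider the next $h=\lfloor\gamma n/4\rfloor\ge\gamma n/8$ ticks. One tick changes at most two states, so each preceding state keeps at least $\gamma n/2$ holders throughout. Each ordered pair of distinct nodes in $U$ is activated with probability $1/(Nn)$. Hence at each of these ticks the rule producing $\sigma$ is applied inside $U$ with conditional probability at least
$$2^{-s}\,\frac{(\gamma n/2)(\gamma n/2-1)}{Nn}\ge p:=\frac{\theta\gamma^2}{2^{s+3}} .$$

Let $Y_k$ count the holders of $\sigma$ in $U$ after $k$ of these ticks. A node of $U$ takes part in a tick with probability at most $2/N$. Therefore
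$$Y_{k+1}\ge(1-2/N)Y_k+p+\xi_{k+1},$$
where $\xi_{k+1}$ is $Y_{k+1}$ minus its conditional mean. These martingale differences have variance at most $4$. As $h\le N/4$, we have $(1-2/N)^h\ge1/2$, and so
$$Y_h\ge\frac{ph}2+\sum_{k=1}^h(1-2/N)^{h-k}\xi_k .$$
Put $\gamma'=2^{-s-8}\theta\gamma^3$. The first term is at least $2\gamma'n$. The sum has mean zero and variance at most $4h\le n$. By Chebyshev's inequality, except with probability $1/(\gamma'^2n)$, the state $\sigma$ and all preceding states now have at least $\gamma'n$ holders.

Apply this step at most $s$ times, starting from $\gamma=1/b$. Every value of $\gamma$ that arises satisfies
$$\log\frac1\gamma\le3^s\Big(s+8+\log\frac b\theta\Big)=o(\log N).$$
So the final counts are $N^{1-o(1)}\ge2sB$, and the total probability of failure is $N^{-1+o(1)}$.
\end{proof}

The second lemma says that safety survives the addition of nodes in states that are already common. Its proof is Rackoff's induction \cite{Rackoff}, in the sharper form of \cite{KMSSW}.

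\begin{lem}\label{lem:safe}
Let $C$ be an $O$-safe configuration on $\mathcal D(m,n)$, and let $\Gamma$ be the set of states held by at least $M$ nodes of $U$. Add any number of interior nodes to the right clique, with states in $\Gamma$. The resulting configuration $C'$ is $O$-safe.
\end{lem}
\begin{proof}
A dumbbell has four parts: two ports and two interiors. Describe a configuration by the number of holders of each state in each part. This is a vector with $d\le4s$ coordinates. A \emph{move} is a rule together with the parts containing the two ends of an edge. It consumes two units of the vector and produces two, and it can be executed exactly when the units it consumes are present. The set of moves does not depend on the sizes of the cliques. Call a move \emph{bad} if it produces a state whose output is not in $O$.

For a set $J$ of coordinates, a \emph{$J$-run} from an integer vector is a sequence of moves that ends with a bad move, in which the consumed units are required to be present only in the coordinates of $J$. The other coordinates may become negative. Define $L_0=P_0=1$ and
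$$P_k=k!\prod_{i=1}^k(2L_{i-1}),\qquad L_k=P_k+L_{k-1}.$$
We claim that if $|J|=k$ and a vector that is nonnegative on $J$ has a $J$-run, then it has one of length at most $L_k$.

For $k=0$ the bad move alone is such a run. Let $k\ge1$. Call a vector in $\mathbb N^J$ \emph{thin} if, for every $i\le k$, its $i$th smallest entry is less than $2L_{i-1}$. There are at most $P_k$ thin vectors. Take a $J$-run, and look at the restriction to $J$ of the vector before each move. By deleting loops we may assume that these restrictions are distinct. If all are thin, the length is at most $P_k$.

Otherwise, the first restriction that is not thin occurs after at most $P_k$ moves. For some $i\le k$, all its entries outside a set $J'\subset J$ of size $i-1$ are at least $2L_{i-1}$. The rest of the run is a $J'$-run, so by induction it can be replaced by one of length at most $L_{i-1}$. Before each move of the replacement, the coordinates in $J\setminus J'$ are still at least $2$. The replacement is thus a $J$-run, and the claim follows.

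Since $P_k=2kL_{k-1}P_{k-1}$, we have $L_k\le3kL_{k-1}^2$. Hence
$$\log L_k\le2^k\sum_{i\ge1}2^{-i}\log(3i)\le2^{k+2},$$
and $2L_d\le M$.

Suppose that $C'$ is not $O$-safe. Its own outputs lie in $O$, so some executable sequence of moves from $C'$ ends with a bad move. By the claim we may take its length to be at most $L_d$. Wherever the vectors of $C$ and $C'$ differ, that of $C$ is at least $2L_d$. The same sequence is therefore executable from $C$, a contradiction.
\end{proof}

The third lemma is the alternative on which the proof rests. Either copies of $z$ can be converted into states of $\Gamma$, at the level of counts, or a potential forbids it.

\begin{lem}\label{lem:farkas}
For every $\Gamma\subseteq S$, one of the following holds.
\begin{enumerate}
\item[(a)] There are an integer $1\le D\le3^s$ and a list of rules $\rho_1,\dots,\rho_l$, with $l\le sB$ and repetitions allowed, such that
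\begin{equation}\label{eq:pump}
y=D\zeta+\Delta_{\rho_1}+\dots+\Delta_{\rho_l}
\end{equation}
is nonnegative and vanishes outside $\Gamma$.
\item[(b)] There is a potential $w:S\to[-B,B]$ such that
\begin{equation}\label{eq:pot}
\begin{gathered}
w\cdot\Delta_\rho\le0\ \text{ for every rule }\rho,\\
w(\sigma)\ge0\ \text{ for }\sigma\in\Gamma,\qquad w\cdot\zeta\le-1 .
\end{gathered}
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
Suppose that (\ref{eq:pot}) has a real solution. A minimal face of its polyhedron of solutions is an affine space, obtained by turning some linearly independent inequalities into equations. Choose a nonsingular square submatrix of these equations of full rank, set the other variables to zero, and apply Cramer's rule. The denominator is a nonzero integer. In each numerator every row has norm at most $3$, except possibly the row coming from $\zeta$, which has norm at most $b+1$. Hadamard's inequality gives $|w(\sigma)|\le B$, so (b) holds.

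If (\ref{eq:pot}) has no solution, Farkas' lemma shows that $\zeta$ is a nonnegative combination of the vectors $-\Delta_\rho$ and $e_\sigma$, $\sigma\in\Gamma$. By Carath\'eodory's theorem we may take the vectors used to be linearly independent, so there are at most $s$ of them. By Cramer's rule and Hadamard's inequality, now applied to columns, the coefficients have a common denominator $D\le3^s$ and numerators at most $B$. Multiplying by $D$ gives (a).
\end{proof}

For example, take the algorithm of \cite{Kashyap} with $z=\{0,0,0,3\}$ and $\Gamma=\{2,3\}$. Then $w(\sigma)=\sigma-2$ satisfies (\ref{eq:pot}), and the first condition is sum conservation.

\subsection{A Lower Bound on Quantized Consensus}\label{sub:lb}
We now show that a protocol that commits to an answer in less than cubic time can also commit to it when the right clique is arbitrarily large. The lemma does not assume that the protocol solves any task.

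\begin{lem}\label{lem:inflate}
Let $N$ be large and the input admissible, and put
$$t=\Big\lfloor\frac{\theta^2N^3}{32\,bB}\Big\rfloor .$$
Suppose that the configuration at tick $t$ is $O$-safe with probability at least $1/2$. Then there is an integer $1\le D\le3^s$ with the following property. For every $j\ge1$, an $O$-safe configuration is reachable from the input on $\mathcal D(m,n+jDb)$ obtained by adding $jD$ copies of $z$ to $U$.
\end{lem}
\begin{proof}
The bridge is activated at each tick with probability
$$\frac1N\Big(\frac1{m+1}+\frac1{n+1}\Big)\le\frac2{\theta N^2}.$$
Let $A$ be the number of its activations up to tick $t$. Then $\mathbf E[A]\le\theta N/(16bB)$, so with probability at least $3/4$,
\begin{equation}\label{eq:few}
A<\frac{\theta N}{4bB}.
\end{equation}
Also $t\ge sN$ for large $N$. Since $\frac12+\frac14+\frac18<1$, there is an execution of $t$ ticks that satisfies (\ref{eq:few}), contains a tick $t_0$ as in Lemma \ref{lem:sat}, and ends in an $O$-safe configuration $C$. Fix this execution. Let $\Gamma$ be the set of states held in $C$ by at least $M$ nodes of $U$, and apply Lemma \ref{lem:farkas}.

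\emph{Alternative (b) is impossible.} Let $W$ be the sum of $w$ over the states of the right clique, including its port. Initially $U$ consists of $n/b$ copies of $z$, so
$$W\le-n/b+B .$$
In $C$, at most $sM$ nodes of $U$ have a state outside $\Gamma$, so at the end
$$W\ge-(sM+1)B .$$
An activation inside the right clique does not increase $W$, by (\ref{eq:pot}). An activation inside the left clique does not change it. An activation of the bridge changes one of its terms, and increases it by at most $2B$. Since $sMB=N^{o(1)}$,
$$A\ge\frac{n/b-(sM+2)B}{2B}\ge\frac{\theta N}{4bB}$$
for large $N$. This contradicts (\ref{eq:few}).

\emph{Alternative (a) gives the conclusion.} We construct an execution on the larger dumbbell in three stages.

First, repeat the fixed execution up to tick $t_0$, leaving the new nodes idle. Let $X$ be the vector of state counts in $U$ at that tick. Every entry of $X$ is at least $2sB$, and the enlarged interior has counts $X+jD\zeta$.

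Second, apply $\rho_1,\dots,\rho_l$ inside the enlarged interior. This is possible because the interior is a clique and, as $l\le sB$, every state has at least two holders before each step. By (\ref{eq:pump}), the counts become $X+(j-1)D\zeta+y$. They are again at least $X$, so the list can be applied again. After $j$ passes the counts are $X+jy$. The ports and the left clique have not been touched in this stage.

Third, choose $n$ interior nodes on the right with counts $X$. Match them, state for state, with the nodes of $U$ at tick $t_0$. All interior nodes on the right are adjacent to each other and to the right port, so the chosen nodes can play the roles of $U$ in the rest of the fixed execution. The other interior nodes on the right stay idle.

The result is $C$ together with extra interior nodes whose counts are $jy$. Their states lie in $\Gamma$, so this configuration is $O$-safe by Lemma \ref{lem:safe}. Every step of the construction has positive probability, so it is reachable.
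\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Use two input values, called low and high. For quantized consensus they are $0$ and $3$. Let $z$ consist of three low values and one high value, and let $\theta=1/4$. Take $n=4\lfloor N/12\rfloor$ and $m=N-n-2$. Fill $U$ with copies of $z$, and give all other nodes the high value. This input is admissible for large $N$.

The fraction of low nodes is positive and at most $1/4$. For quantized consensus the mean lies in $[9/4,3)$, so the acceptable set is $O=\{2,3\}$. For voting it is $O=\{\text{high}\}$.

As copies of $z$ are added, the fraction of low nodes tends to $3/4$. The mean is then eventually below $1$, and the acceptable set becomes $\{0,1\}$, or $\{\text{low}\}$ for voting. It is disjoint from $O$. By $(\ast)$ the conclusion of Lemma \ref{lem:inflate} is false, and so $\Pr(T\le t)<1/2$. With $b=4$ and $B=5\cdot3^s$, this gives
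$$\mathbf E[T]\ge\frac{t+1}2\ge\frac{N^3}{20480\cdot3^s}.\qedhere$$
\end{proof}

The proof uses correctness on graphs with more than $N$ nodes. For a bounded number of states, this assumption can be removed.

\begin{cor}\label{cor:known}
Fix $s$ and one of the tasks of Theorem \ref{thm:main}. For each $N$, let $\mathcal P_N$ be a protocol with $s$ states that is required to be correct only on connected graphs with exactly $N$ nodes. Then $\mathcal P_N$ satisfies (\ref{eq:main}) for all but finitely many $N$.
\end{cor}
\begin{proof}
Suppose that (\ref{eq:main}) fails for a large $N$. Then Lemma \ref{lem:inflate} applies to the input above. It gives $D\le3^s$ such that $\mathcal P_N$ is incorrect on a graph with $N+4jD$ nodes, for all large $j$. There are finitely many protocols with $s$ states, once we identify outputs that are never acceptable. If (\ref{eq:main}) failed infinitely often, infinitely many of these $N$ would share the protocol, the value of $D$ and the residue modulo $4D$. The smallest of them would show that this protocol is incorrect at all sufficiently large ones.
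\end{proof}

\emph{Remark:} The restriction $K\ge3$ is necessary. For $K\le2$, the output $1$ is acceptable unless all inputs equal $2$, and this can be checked by flooding. If the final outputs must also add up to $\sum_iQ_i$, the proof applies to $K=2$, with low value $0$, high value $2$ and $O=\{1,2\}$.

\emph{Remark:} The clock model enters only through the estimates in Lemmas \ref{lem:sat} and \ref{lem:inflate}. They hold, with other constants, whenever each ordered pair of neighbors in the original dumbbell is activated with probability $\Theta(N^{-2})$, independently at each tick. So Theorem \ref{thm:main} also holds when a uniformly random edge is activated, as in \cite{EB,RSSV,RSV}.

\subsection{Extension to Frequency Functions}\label{sub:gap}
The upper bounds in Theorem \ref{thm:gap} rest on three published results.
\begin{enumerate}
\item[(F1)] A rumor that is passed on at every activation reaches all nodes of a connected graph in $O(N^2)$ expected ticks \cite{Acan}.
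\item[(F2)] Place a token on each node, and swap the two tokens on every activated edge. From any positions, two given tokens are swapped with each other within $O(N^3)$ expected ticks \cite[Lemmas 2 and 4]{Shang}.
\item[(F3)] If a protocol computes $f$ on all complete graphs, then each level set of $f$ is a Boolean combination of finitely many conditions $a\cdot x\ge a_0$ and $a\cdot x\equiv a_0\pmod k$ with integer coefficients \cite{AAER}. This holds also for nondeterministic rules.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
\emph{Part 1.} Each node stores the set of values it has heard of, and partners take the union. By (F1) this stabilizes in $O(|\Sigma|N^2)$ expected ticks.

For the lower bound, choose a support $\Sigma'$ on which $f$ differs from its value on the support $\Sigma$. Take a dumbbell with $m,n\ge N/3$, and two inputs with supports $\Sigma'$ and $\Sigma$ that agree on the right clique. Run both with the same random choices. With probability at least $1/2$, the bridge is not activated in the first $\lfloor N^2/12\rfloor$ ticks. The right port then has the same output in both executions, so at most one has stabilized. Hence one of the inputs has $\mathbf E[T]=\Omega(N^2)$.

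\emph{Part 2, lower bound.} There are count vectors $x,x'$ with the same support and $f(x)\ne f(x')$. Replace $x'$ by a multiple, so that $z=x'-x$ is positive on this support. Choose an integer $r$ with $rx\ge3z$. Let $|x|$ denote the sum of the entries of $x$, and put $\theta=|z|/(r|x|)\le1/3$.

Let $\ell$ be a large multiple of $(3^s)!$, and let $N=\ell r|x|$. Consider the input with counts $\ell rx$ on a dumbbell in which $U$ consists of $\ell$ copies of $z$. It is admissible, and its acceptable set is $O=\{f(x)\}$. Adding $\ell r$ copies of $z$ gives the counts $\ell rx'$, whose acceptable set is $\{f(x')\}$. Every $D\le3^s$ divides $\ell r$, so by $(\ast)$ the conclusion of Lemma \ref{lem:inflate} is false. Hence $\mathbf E[T]\ge t/2=\Omega(N^3)$.

\emph{Part 2, upper bound.} Apply (F3), and let $L$ be a multiple of all the moduli that exceeds every $|a_0|$. At the point $Lx$, the truth of each congruence does not depend on $x$, and that of each inequality depends only on the sign of $a\cdot x$. Since $f(x)=f(Lx)$, the value $f(x)$ is determined by the signs of finitely many integer linear forms. These can be computed in parallel. It thus suffices to compute the sign, in $\{-,0,+\}$, of a sum of bounded integers. We use a form of interval consensus \cite{Benezit}.

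Each node holds a token with a value and an opinion, and outputs the opinion. A token is active or passive. Initially it is active, and its opinion is the sign of its value. The two tokens on an activated edge are updated as follows and then swapped.
\begin{itemize}
\item If their values differ by at least $2$, each value moves one unit toward the other. Both tokens become active and take the signs of their new values as opinions.
\item Otherwise, a zero token that meets a nonzero token becomes passive and copies its opinion. A passive zero token that meets an active zero token takes the opinion $0$.
\end{itemize}

Divide time into periods, each ending as soon as all pairs of tokens have met during it. By (F2) and Markov's inequality, a given pair meets with probability at least $1/2$ in each block of $O(N^3)$ ticks, whatever the past. A union bound over pairs shows that a period has expected length $O(N^3\log N)$.

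An update of the first kind produces values strictly between the old ones. So if the largest and smallest values at the start of a period are both present at its end, two tokens held them throughout. These tokens met, so the values differ by at most $1$. After a bounded number of periods, therefore, all values differ by at most $1$, and they never change again.

If the sum is zero, all values are now zero. The tokens in the last update of the first kind remain active, and if there was no such update, all tokens do. After one more period every opinion is $0$. If the sum is not zero, the nonzero tokens all have its sign. After one more period all zero tokens are passive, and after another they all have the correct opinion. In both cases no opinion can change again.
\end{proof}

For example, the maximum, the minimum and the number of distinct values have exponent $2$. The median, the most frequent value and the test of whether some value has frequency above one percent have exponent $3$.

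\subsection{The Role of Memory}
Some limit on $s$ is needed in Theorem \ref{thm:main}. We confirm this, in the same model, with a standard construction that uses $O(\log N)$ bits per node.

\begin{prop}\label{prop:mem}
Fix $K$. For every $N$ there is a protocol $\mathcal P$ with $N^{O(1)}$ states that solves quantized consensus and has $\mathcal T_{\mathcal P}(N)=O(N^2\log N)$.
\end{prop}
\begin{proof}
At its first activation a node draws a label of $\lceil20\log N\rceil$ bits. It maintains the largest label it has heard of, and a Bellman--Ford estimate, capped at $N$, of its distance to that label. It starts with a token $(1,Q_i)$, read as a count and a sum.

Two tokens on an activated edge are added into one, unless the count would exceed $N$, in which case an alarm is raised. A lone token then moves to the end with the strictly smaller distance estimate, if there is one. Each activation also raises a flag with probability $2^{-\lceil10\log N\rceil}$. Between flagged nodes, a lone token always crosses the edge instead. The flag, the alarm and the token contents with the largest count so far are flooded. A node outputs the rounded-down mean of the contents it knows. After an alarm it outputs instead its value in the algorithm of \cite{Kashyap}, which runs in the background.

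On any connected graph the flag eventually reaches all nodes. By (F2), tokens then merge until one remains or the alarm is raised, so the protocol is correct. With $N$ nodes there is no alarm. The expected remaining time is $O(N^4)$ from a reachable configuration with a flag, and $O(N^{10})$ from any reachable configuration.

With probability $1-O(N^{-10})$, the largest label is unique, and during the first $N^3$ ticks each node $i$ contacts each neighbor in every window of $\lceil20N|\mathcal N_i|\ln N\rceil$ ticks. Partition the nodes into layers by their distance from the largest label. The neighbors of a node lie in three consecutive layers, so the maximum degrees of the layers add up to at most $3N$. A pass through the layers thus takes $O(N^2\log N)$ ticks. One outward pass makes the distances exact, an inward pass gathers the tokens, and a second outward pass announces the result. A flag interrupts these passes with probability $O(N^{-7})$. The exceptional events contribute $O(1)$ to the expected time.
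\end{proof}

\section{Conclusions}
\label{sec:concl}
For anonymous, leaderless, finite-state protocols that are correct with probability one, the best worst-case stabilization time of quantized consensus with a fixed range $K\ge3$ lies between $\Omega(N^3)$ and the $O(N^3\log N)$ of \cite{Shang}. The same exponent governs every computable frequency function that cannot be obtained by flooding. The cause is limited memory, since $O(\log N)$ bits per node bring quantized consensus down to $O(N^2\log N)$ ticks.

We have not determined whether a finite-state protocol can achieve $O(N^3)$ on all graphs, nor the smallest memory that permits a polynomial improvement. The lower bound also leaves open the case of an initial leader, where Lemma \ref{lem:sat} fails.

\begin{thebibliography}{99}
\bibitem{Kashyap} A. Kashyap, T. Ba\c{s}ar, and R. Srikant, ``Quantized consensus,'' \emph{Automatica}, vol. 43, 2007.
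\bibitem{Boyd} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Benezit} F. B\'en\'ezit, P. Thiran, and M. Vetterli, ``Interval consensus: from quantized gossip to voting,'' in \emph{Proc. ICASSP}, 2009.
\bibitem{Draief} M. Draief and M. Vojnovi\'c, ``Convergence speed of binary interval consensus,'' \emph{SIAM J. Control Optim.}, vol. 50, 2012.
\bibitem{HOT} J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, ``Distributed anonymous discrete function computation,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{Zhu} M. Zhu and S. Mart\'inez, ``On the convergence time of asynchronous distributed quantized averaging algorithms,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{Shang} S. Shang, P. Cuff, P. Hui, and S. Kulkarni, ``An upper bound on the convergence time for quantized consensus of arbitrary static graphs,'' arXiv:1409.6828, 2014.
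\bibitem{EB} S. R. Etesami and T. Ba\c{s}ar, ``Convergence time for unbiased quantized consensus over static and dynamic networks,'' arXiv:1403.4109, 2014.
\bibitem{BEO} T. Ba\c{s}ar, S. R. Etesami, and A. Olshevsky, ``Convergence time of quantized Metropolis consensus over time-varying networks,'' arXiv:1504.01438, 2015.
\bibitem{Acan} H. Acan, A. Collevecchio, A. Mehrabian, and N. Wormald, ``On the push\&pull protocol for rumor spreading,'' \emph{SIAM J. Discrete Math.}, vol. 31, 2017.
\bibitem{AADFP} D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta, ``Computation in networks of passively mobile finite-state sensors,'' \emph{Distrib. Comput.}, vol. 18, 2006.
\bibitem{DS} D. Doty and D. Soloveichik, ``Stable leader election in population protocols requires linear time,'' \emph{Distrib. Comput.}, vol. 31, 2018.
\bibitem{AAEGR} D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili, and R. L. Rivest, ``Time-space trade-offs in population protocols,'' in \emph{Proc. SODA}, 2017.
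\bibitem{BDS} A. Belleville, D. Doty, and D. Soloveichik, ``Hardness of computing and approximating predicates and functions with leaderless population protocols,'' in \emph{Proc. ICALP}, 2017.
\bibitem{ARV} D. Alistarh, J. Rybicki, and S. Voitovych, ``Near-optimal leader election in population protocols on graphs,'' in \emph{Proc. PODC}, 2022.
\bibitem{RSSV} J. Rybicki, J. Solnerzik, O. Stietel, and R. Vacus, ``Space-efficient population protocols for exact majority on general graphs,'' arXiv:2508.11384, 2025.
\bibitem{RSV} J. Rybicki, J. Solnerzik, and R. Vacus, ``Near-optimal population protocols on bounded-degree trees,'' arXiv:2602.16222, 2026.
\bibitem{Doty} D. Doty, ``Timing in chemical reaction networks,'' in \emph{Proc. SODA}, 2014.
\bibitem{Rackoff} C. Rackoff, ``The covering and boundedness problems for vector addition systems,'' \emph{Theoret. Comput. Sci.}, vol. 6, 1978.
\bibitem{KMSSW} M. K\"unnemann, F. Mazowiecki, L. Sch\"utze, H. Sinclair-Banks, and K. W\c{e}grzycki, ``Coverability in VASS revisited: improving Rackoff's bound to obtain conditional optimality,'' in \emph{Proc. ICALP}, 2023.
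\bibitem{CEL} P. Czerner, J. Esparza, and J. Leroux, ``Lower bounds on the state complexity of population protocols,'' \emph{Distrib. Comput.}, vol. 36, 2023.
\bibitem{KU} A. Kosowski and P. Uzna\'nski, ``Population protocols are fast,'' arXiv:1802.06872, 2018.
\bibitem{AAER} D. Angluin, J. Aspnes, D. Eisenstat, and E. Ruppert, ``The computational power of population protocols,'' \emph{Distrib. Comput.}, vol. 20, 2007.
\end{thebibliography}

\end{document}
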